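# An exponential lower bound for a limited memory interior point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Armand and Ségalat proved that the inner iterates of their limited memory BFGS interior point algorithm converge r-linearly on smooth convex problems whose Lagrangian is strongly convex for some multiplier. We show that, under the same assumptions, one barrier problem can take exponentially many iterations. The arithmetic is exact and the line search divides rejected steps by ten. For each memory size $r\ge2$ and each large $N$, there is a problem with $N$ bounds, one quadratic constraint and uniformly bounded Hessians on which a tenfold reduction of the barrier parameter, made next to the central path, costs at least $\exp(N/(1500r^2))$ iterations. The same bound holds in dimension $\lfloor r/2\rfloor+3$, from a point whose optimality gap is $O(N)$. When one constraint is strongly concave, the others are affine and no update is skipped, we also prove an upper bound that is singly exponential for every $r$ and polynomial for $r=1$.

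**Key words:** constrained optimization, interior point method, limited memory method, lower bound, quasi-Newton method

## 1 Introduction

We study the worst case of the algorithm of Armand and Ségalat [1] for the problem

$$\min f(x)\quad\text{subject to}\quad c(x)\ge0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. It is a version of the primal-dual BFGS method of [2] that stores $r$ vector pairs and rescales its initial matrix at each iteration, as in [3]. Suppose that $f$ and the $-c_{(i)}$ are convex with Lipschitz gradients, and that the Lagrangian is strongly convex for at least one multiplier. Then, for a fixed barrier parameter $\mu$, the inner iterates converge r-linearly [1, Theorem 4.3]. The theorem gives no estimate of the number of iterations.

We will show that this theorem cannot be improved to a polynomial estimate when $r\ge2$. Our examples use the parameter values of [1] and the backtracking rule $\alpha\leftarrow\alpha/10$, which [1] allows. They have bounds and one quadratic constraint $g\ge0$. The Hessians of $f$ and $g$ have norm at most $2$, and $f-g$ is strongly convex with modulus $1/2$. For large $N$, the algorithm spends at least $\exp(N/(1500r^2))$ iterations at nonoptimal points in two situations:

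- in dimension $\lfloor r/2\rfloor+3$, when the initial optimality gap is $O(N)$ (Theorem 4.1);
- with $N$ bounds, when $\mu$ is reduced from $1$ to $1/10$ next to the central path (Theorem 4.2).

Theorem 5.1 treats a class of problems containing these examples. It shows that, for fixed $r$, a single exponential is the right order, and that the bound becomes polynomial when $r=1$. It also shows that the full BFGS update regains centrality in polynomially many iterations, which is what the limited memory update fails to do.

The mechanism is the following. One accepted step makes the multiplier $\gamma$ of $g$ exponentially small. Step lengths of order $\gamma/\mu$ would restore it at a geometric rate. We arrange that the stored pairs alternate between curvature $\gamma$ and a much larger curvature in a direction almost orthogonal to the step. Because of the rescaling, the quasi-Newton matrix then has an eigenvalue far below $\gamma$ at every iteration. The iterates go round a small rectangle, and the line search only accepts step lengths far below $\gamma/\mu$.

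Explicit complexity bounds are known for the full BFGS method on smooth convex problems [4, 5], and for a quasi-Newton interior method in linear programming [6]. The exponential lower bound of [7] comes from the shape of the central path, and needs huge coefficients and a huge range of values of $\mu$. Asl and Overton [8] showed that scaling can make limited memory BFGS fail on a nonsmooth convex function. The technique of prescribing a quasi-Newton trajectory and then interpolating it is that of the nonconvex examples of Dai [9] and Mascarenhas [10]; see also [11]. We know of no earlier exponential lower bound for the algorithm of [1].

Section 2 recalls the algorithm. Section 3 builds the stalling iterates, and Section 4 shows that the algorithm reaches them from its standard initialization. The upper bounds are in Section 5.

## 2 Outline of the algorithm

Let $\ell(x,\lambda)=f(x)-\lambda^\top c(x)$ and let $e$ be the vector of all ones. Norms are Euclidean. At a point $z=(x,\lambda)$ with $c(x)>0$ and $\lambda>0$, the direction $d=(d^x,d^\lambda)$ is the unique solution of

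$$Md^x+\nabla f=\nabla c\,(\lambda+d^\lambda),\qquad c_{(i)}\,(\lambda+d^\lambda)_{(i)}=\mu-\lambda_{(i)}\nabla c_{(i)}^\top d^x\quad(1\le i\le m), \tag{2.1}$$

where $M$ is positive definite. The merit function, equal to $+\infty$ outside its domain, is

$$\psi_\mu(z)=f(x)+\sum_{i=1}^m\big(\lambda_{(i)}c_{(i)}(x)-2\mu\log c_{(i)}(x)-\mu\log\lambda_{(i)}\big).$$

By (2.1), its derivative along $d$ is $-D$, where

$$D=(d^x)^\top Md^x+\sum_i\frac{\lambda_{(i)}}{c_{(i)}}(\nabla c_{(i)}^\top d^x)^2+\sum_i\frac{(\lambda_{(i)}c_{(i)}-\mu)^2}{\lambda_{(i)}c_{(i)}}. \tag{2.2}$$

The next iterate is $z+\alpha d$, where $\alpha$ is the first of $1,10^{-1},10^{-2},\dots$ such that

$$\psi_\mu(z+\alpha d)\le\psi_\mu(z)-\omega\alpha D,\qquad\omega=10^{-4}. \tag{2.3}$$

Iteration $k$ produces the pair $s_k=x_{k+1}-x_k$, $y_k=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1})$. The matrix $M_k^{-1}$ is obtained from $\sigma_k^{-1}I$ by applying, for the last $r$ pairs in chronological order, the update

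$$H\mapsto V_i^\top HV_i+\frac{s_is_i^\top}{y_i^\top s_i},\qquad V_i=I-\frac{y_is_i^\top}{y_i^\top s_i}. \tag{2.4}$$

As in [1, (2.10)], $\sigma_k=\|y_{k-1}\|^2/y_{k-1}^\top s_{k-1}$, and $\sigma_k=1$ when the memory is empty. Since $V_i^\top s_i=0$, an update erases the preceding one if their steps are parallel. In [1], a pair is skipped when $y^\top s<\eta\|y\|^2$, with $\eta$ tiny. All the pairs of our examples satisfy $y^\top s\ge\|y\|^2/4$, so none is skipped.

The inner iterations stop when

$$\|\nabla_x\ell(x,\lambda)\|\le10\mu\quad\text{and}\quad\|C(x)\lambda-\mu e\|\le0.999\,\mu, \tag{2.5}$$

where $C=\operatorname{diag}(c_{(i)})$. We call the second inequality the *centrality test*. Then $\mu$ is divided by $10$ and the memory is kept. The *standard initialization* at $x_0$ is $\mu=1$, $C(x_0)\lambda_0=e$ and an empty memory.

## 3 A stalling sequence of inner iterates

Fix $r\ge2$, let $N$ be a large integer, and set

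$$P=\lfloor r/2\rfloor,\qquad\varepsilon^2=10^{-\lfloor N/10\rfloor},\qquad\delta=\varepsilon^{1/(30r^2)},\qquad J=\lceil\delta^{-1/5}\rceil .$$

For large $N$ we have $\log(1/\varepsilon^2)\le N/4$ and $J\ge\exp(N/(1500r^2))$. In Sections 3 and 4, the constants in $O(\cdot)$ depend only on $r$. For positive quantities, $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

The variables are $x=(t,w)\in\mathbb R^{m-1}\times\mathbb R^{P+2}$, with $1\le m-1\le N$. The problems have the form

$$\begin{cases}\min\ f(t,w)=\dfrac\mu l\,e^\top t+\dfrac h2\|t\|^2+F(t,w),\\[2mm] g(t,w)=1-\dfrac\rho2\|t\|^2-\dfrac12\|w\|^2\ge0,\qquad t+le\ge0.\end{cases} \tag{3.1}$$

Here $h,\rho>0$, $l\in[1/2,1]$, and $\mu\in\{1,1/10\}$ is the barrier parameter at which the stall will occur. We write $\gamma$ for the multiplier of $g$, $\nu$ for those of the bounds, and $\bar t$ for the mean of the components of $t$. Fix an orthonormal basis $(\bar v_{-1},\bar v_0,a_{-P},\dots,a_{-1})$ of $\mathbb R^{P+2}$ and put

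$$w_*=\delta(\bar v_{-1}-3\bar v_0).$$

We say that the algorithm is in a *collapsed state* when the following conditions hold.

- The iterate satisfies $x=(0,w_*)$, $\gamma=\varepsilon^2$ and $1/N\le\nu_{(i)}\le2$.
- The newest stored pair has zero $w$-components and satisfies $y=\sigma s$, with $\sigma\in[1/2,2]$.
- There is at most one other pair. Its step is parallel to $(0,w_*)$, and $y=\sigma's$ with $\sigma'\in[1/2,2]$.

**Proposition 3.1** *Let $N$ be large enough, depending on $r$. For each collapsed state there is a convex $C^\infty$ function $F$ with the following properties.*

(a) *$\|\nabla F\|\le\varepsilon/\delta$ and $\|\nabla^2F\|\le\delta$ everywhere.*

(b) *$F(t,w)=\varepsilon(10\bar t-1)-\varepsilon^2w_*^\top w$ when $\bar t>1/5$ and $\|w\|<100\delta$. Moreover, $\nabla F(0,w_*)=(0,-\varepsilon^2w_*)$.*

(c) *On problem (3.1), the $2J$ inner iterates that follow this state satisfy $t=0$, $\|w\|\le4\delta$ and $\gamma=O(\varepsilon^2)$. In particular, they all fail the centrality test.*

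The proof takes the rest of the section. We give the index $-1$ to the collapsed state. We first prescribe the gradients $\nabla F(0,w_k)=(0,G_k)$ one at a time, and compute the iterates for any $F$ that has these gradients and satisfies $\|\nabla F\|\le\varepsilon/\delta$. We then build such an $F$.

### 3.1 Line search

Suppose that $t=0$, that $\nabla F=(0,G)$, and that each stored pair lies in one of the two blocks of variables. Then $M$ is block diagonal. Let $H$ be $\gamma$ times the $w$-block of $M^{-1}$. The solution of (2.1) is $d^t=0$, $d^\nu=(\mu/l)e-\nu$, $d^\gamma=\gamma^+-\gamma$ and $d^w=(\gamma^+/\gamma)\bar d$, where

$$\bar d=-H\Big(w+\frac G{\gamma^+}\Big),\qquad\gamma^+=\frac{\mu-w^\top HG}{g+w^\top Hw}. \tag{3.2}$$

Thus $t$ stays zero and $\nu_{(i)}$ stays in $[1/N,2]$. From now on we regard $s_k$ and $y_k$ as vectors of $\mathbb R^{P+2}$. We have

$$y_k=\gamma_{k+1}s_k+G_{k+1}-G_k,$$

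and we write $\hat s_k=s_k/\|s_k\|$.

A number $A=\alpha\mu/\gamma$, where $\alpha$ is a trial step length, will be called *admissible*. When $\gamma\asymp\varepsilon^2$, every interval $[A_0,10A_0)$ with $0<A_0=O(1)$ contains one admissible number.

**Lemma 3.2** *Suppose that $\|w\|\le4\delta$ and $\gamma\asymp\varepsilon^2$, and let $A$ be admissible. The line search returns the corresponding step length in the two following cases.*

(i) *$\|H\|=O(\delta)$ and $0.9\le10^{-5}A\le1.1$. Then $s=\tau\bar d$ with $\tau=A+o(1)$, and $\gamma$ is multiplied by $1+A+o(1)$.*

(ii) *$H=vv^\top/b+O(1)$, where $\|v\|=1$, $b\asymp\delta^2$ and $u:=-v^\top w\asymp\delta$, and the number $S=Au/(b+u^2)$ satisfies*

$$1.01\,S\le2u+b/u\le9.9\,S. \tag{3.3}$$

*Then $s=Sv+O(\delta^3)$, and $\gamma$ increases by a factor $1+O(\delta^2)$.*

Proof. In both cases, (3.2) gives $\gamma^+\asymp1$ and $\|\bar d\|=O(1/\delta)$. Put $\tau=\alpha\gamma^+/\gamma$. The trial point is $w+\tau\bar d$, with multiplier $\gamma(1+\tau(1-\gamma/\gamma^+))$. Consider the convex function

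$$\Phi(\tau)=-2\log\big(1-\tfrac12\|w+\tau\bar d\|^2\big)-\log(1+\tau).$$

On the feasible part of the search segment we have $\tau\|\bar d\|=O(1)$, and the derivative of $\psi_\mu/\mu-\Phi$ with respect to $\tau$ is $o(1)$ uniformly. Indeed, $F$ contributes $O(\varepsilon/\delta^2)$, the product $\gamma g$ contributes $O(\varepsilon^2/\delta)$, the factor $1-\gamma/\gamma^+$ contributes $O(\varepsilon^2)$, and the terms in $\nu$ contribute $O(N^2\varepsilon^2)$. Hence (2.3) reads

$$\Psi(\tau):=\frac{\Phi(\tau)-\Phi(0)}\tau-\omega\Phi'(0)\le o(1).$$

Since $\Psi$ is nondecreasing, it suffices to check that $\Psi(\tau)<0<\Psi(10\tau)$, with margins independent of $N$.

In case (i), $\|\bar d\|=O(\delta^2)$ and $\tau=A+o(1)$. For bounded $\tau$ we have $\Psi(\tau)=10^{-4}-\tau^{-1}\log(1+\tau)+o(1)$. The limit is negative at $1.1\cdot10^5$ and positive at $9\cdot10^5$.

In case (ii), $\bar d=(u/b)v+O(\delta)$ and $\gamma^+=\mu b/(b+u^2)+O(\delta^2)$. Therefore $\tau=Sb/u+O(\delta^4)$ and $\tau\bar d=Sv+O(\delta^3)$. Expanding the logarithms gives

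$$\Psi(\tau)=\frac ub\big(S-(1-\omega)(2u+b/u)\big)+O(\delta^2).$$

The same formula holds at $10\tau$, with $10S$ in place of $S$. Since $Su/b\asymp1$, (3.3) gives the margins. □

### 3.2 Construction of the iterates

Two preliminary steps turn the direction away from $-w_*$. Set $G_{-1}=-\varepsilon^2w_*$, and define the orthonormal vectors

$$q_{-1}=-w_*/\|w_*\|,\qquad q'=-(\bar v_0+3\bar v_{-1})/\sqrt{10}.$$

The matrix $H_{-1}$ has norm $O(\varepsilon^2)$, and $w_*$ is an eigenvector with eigenvalue $\asymp\varepsilon^2$. Since $\varepsilon^2$ and $\mu$ are powers of ten, Lemma 3.2(i) applies with $A=10^5$. It gives $\hat s_{-1}=q_{-1}$, $\|s_{-1}\|\asymp\varepsilon^2\delta$ and $\gamma_0=(10^5+1+o(1))\varepsilon^2$. Choose $G_0$ so that

$$y_{-1}=(\varepsilon^2/\delta)\,\|s_{-1}\|\,(q_{-1}+q'). \tag{3.4}$$

The pairs of the collapsed state have no further effect on $H_k$. One of them lies in the $t$-block, and the other is erased by the pair $-1$.

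By (2.4), $\|H_0\|=O(\delta)$ and

$$H_0q_{-1}=\frac{\gamma_0\delta}{2\varepsilon^2}(3q_{-1}-q')=\frac{\sqrt{10}\,\gamma_0\delta}{2\varepsilon^2}\,\bar v_0 .$$

Lemma 3.2(i) applies again. It gives $\hat s_0=\bar v_0+O(\delta^2)$, $\|s_0\|\asymp\delta^2$ and $\gamma_1\asymp\varepsilon^2$. Put $v_0=\bar v_0$.

Now let $0\le j<J$. Suppose that step $2j$ has been made and that $a_{j-P},\dots,a_{j-1}$ are orthonormal. Let $\Pi_j$ be the plane orthogonal to these vectors, and $p_j$ the normalized projection of $s_{2j}$ on $\Pi_j$. Let $p_j^\perp$ be the unit vector of $\Pi_j$ that is orthogonal to $p_j$ and satisfies $w_{2j+1}^\top p_j^\perp>0$. For two angles $\chi_j,\theta_j\in(0,\pi/2)$, chosen below, define

$$\begin{aligned}q_j&=\cos\chi_j\,p_j-\sin\chi_j\,p_j^\perp,& n_j&=\sin\chi_j\,p_j+\cos\chi_j\,p_j^\perp,\\ a_j&=\cos\theta_j\,a_{j-P}+\sin\theta_j\,n_j,\qquad& v_{j+1}&=\sin\theta_j\,a_{j-P}-\cos\theta_j\,n_j.\end{aligned} \tag{3.5}$$

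Then $a_{j+1-P},\dots,a_j$ are orthonormal, and $(q_j,v_{j+1})$ is an orthonormal basis of $\Pi_{j+1}$. We prescribe $G_{2j+1}=G_{2j+2}=G_{2j}+\varepsilon a_j$, so that

$$y_{2j}=\varepsilon a_j+\gamma_{2j+1}s_{2j},\qquad y_{2j+1}=\gamma_{2j+2}s_{2j+1}. \tag{3.6}$$

For $k\ge1$, the matrix $H_k$ is obtained from $(\gamma_k/\sigma_k)I$ by the updates

$$H\mapsto V_i^\top HV_i+\varrho_{k,i}\hat s_i\hat s_i^\top,\qquad\varrho_{k,i}=\frac{\gamma_k\|s_i\|^2}{y_i^\top s_i},\qquad\max(-1,k-r)\le i<k. \tag{3.7}$$

By (3.6), $\gamma_k/\sigma_k$ equals $1$ for even $k$ and is $O(\gamma_k/\varepsilon)$ for odd $k$. We therefore introduce a *model matrix* $\tilde H_k$. It starts from $I$ if $k$ is even and from $0$ if $k$ is odd. The update $-1$ is kept, and the updates $2j$ and $2j+1$ are replaced by

$$H\mapsto T_jHT_j^\top\qquad\text{and}\qquad H\mapsto Q_jHQ_j+\varrho_{k,2j+1}q_jq_j^\top,$$

where $T_j=I-p_ja_j^\top/(a_j^\top p_j)$ and $Q_j=I-q_jq_j^\top$. We abbreviate $\varrho_j=\varrho_{2j+1,2j-1}$. The next lemma shows that small angles give a large eigenvalue at both parities.

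**Lemma 3.3** *The model matrices are*

$$\tilde H_{2j+1}=\frac{\varrho_j\,(q_{j-1}^\top p_j^\perp)^2}{\sin^2\chi_j}\,q_jq_j^\top,\qquad\tilde H_{2j+2}=\frac{v_{j+1}v_{j+1}^\top}{\sin^2\theta_j}+q_jq_j^\top+\sum_{i=j+1-P}^{-1}a_ia_i^\top .$$

Proof. From (3.5) we have $a_j^\top p_j=\sin\theta_j\sin\chi_j$ and $Q_jp_j=\sin\chi_j\,n_j$. It follows that

$$T_jx=-\frac{x^\top p_j^\perp}{\sin\chi_j}\,q_j\quad(x\in\Pi_j),\qquad Q_jT_ja_{j-P}=a_{j-P}-\cot\theta_j\,n_j=\frac{v_{j+1}}{\sin\theta_j}. \tag{3.8}$$

In particular $Q_jT_j$ vanishes on $\Pi_j$. It also fixes $a_i$ for $j-P<i<j$.

For $\mathcal I\subset\{j-P,\dots,j-1\}$, say that a matrix has type $(j,\mathcal I)$ if it is the sum of $\sum_{i\in\mathcal I}a_ia_i^\top$ and of a symmetric matrix with range in $\Pi_j$. The updates $2j$ and $2j+1$ transform such a matrix into

$$\varrho_{k,2j+1}q_jq_j^\top+\mathbf 1_{\{j-P\in\mathcal I\}}\frac{v_{j+1}v_{j+1}^\top}{\sin^2\theta_j}+\sum_{i\in\mathcal I\setminus\{j-P\}}a_ia_i^\top, \tag{3.9}$$

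which has type $(j+1,\mathcal I\setminus\{j-P\})$. The single update $2j-1$ preserves the type $(j,\mathcal I)$, because its vectors lie in $\Pi_j$.

For $k=2j+1$ we start from $0$, so $\mathcal I$ stays empty. The matrix before the last update is thus $\varrho_jq_{j-1}q_{j-1}^\top$; here we use $r\ge2$. The first formula follows from (3.8).

For $k=2j+2$, put $j_0=\max(0,j+1-P)$. The updates are $2j_0,\dots,2j+1$, possibly preceded by $2j_0-1$. Before the update $2j_0$, the matrix has type $(j_0,\{j_0-P,\dots,j_0-1\})$. We then apply (3.9) at most $P$ times, so the indicator equals one each time. Since $\varrho_{k,k-1}=1$, the second formula follows. □

We choose the angles so that the steps $2j$ and $2j+1$ together almost reverse the component of $w$ along $v_j$. Put

$$U_j=-v_j^\top w_{2j},\qquad u_j=-p_j^\top w_{2j+1},\qquad U_j'=w_{2j+1}^\top p_j^\perp .$$

Let $A_j$ and $A_j'$ be the numbers, admissible at iteration $2j+1$, such that

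$$B_j:=\frac{A_j}{U_j+u_j}\in[1.1\,U_j,\,11\,U_j),\qquad\frac{A_j'}{(U_j')^2}\in[0.3,\,3).$$

Set $b_j=u_j(B_j-u_j)$, $\zeta_0=0$ and $\zeta_{j+1}=(A_j')^{1/2}/(2U_j')\in[0.273,\,0.8661]$. The angles are defined by

$$\sin^2\chi_j=b_j\varrho_j(q_{j-1}^\top p_j^\perp)^2,\qquad\sin^2\theta_j=(4\zeta_{j+1}-1)(U_j')^2. \tag{3.10}$$

To describe the result, let $\bar v_{j+1}=-\bar v_{j-1}$, and let $\delta_j=3\delta$ for even $j$ and $\delta_j=\delta$ for odd $j$. The points $\bar w_j=\delta_{j-1}\bar v_{j-1}-\delta_j\bar v_j$ run periodically through the vertices of a rectangle, starting from $\bar w_0=w_*$.

**Lemma 3.4** *The construction is well defined up to $w_{2J}$, and the following estimates hold for all the quantities so defined.*

(a) *$\gamma_k\asymp\varepsilon^2$, $\|w_k\|\le4\delta$, $\theta_j\asymp\delta$ and $a_0^\top s_0\asymp\delta^{9/2}$. For $j\ge1$, $a_j^\top s_{2j}\asymp\delta^3$ and $a_j^\top s_{2j-1}>0$.*

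(b) *$|a_i^\top\hat s_k|\le\varepsilon\delta^{-10r(k-2i)}\le\delta^{60}$ whenever $i\ge-P$, $k\ge-1$ and $1\le k-2i\le2P+1$.*

(c) *$n_j=\bar v_{j-1}+O(J\delta)$, $\;w_{2j}=\bar w_j+O(J^2\delta^2)$ and $w_{2j+1}=\bar w_j+\zeta_j\delta_j\bar v_j+O(J^2\delta^2)$.*

Proof. We argue by induction on the step $k\ge1$. We assume (b) for the earlier steps; its left side vanishes for $k\le0$. We also assume, for the quantities already defined, the rough bounds

$$\|w_i\|\le4\delta,\qquad\varepsilon^2\le\gamma_i\le2\gamma_1,\qquad\delta/2\le U_j,U_j'\le4\delta, \tag{3.11}$$

and the local estimates

$$\begin{gathered}\hat s_{2j}=v_j+O(\delta^2),\qquad\hat s_{2j+1}=q_j+O(\delta^2),\\ s_{2j}=\zeta_jU_jv_j+O(\delta^2),\qquad s_{2j}+s_{2j+1}=2U_jv_j+O(\delta^2).\end{gathered} \tag{3.12}$$

We will recover (3.12) from Lemma 3.2, with $u/\delta$ and $b/\delta^2$ in fixed ranges. Its constants therefore do not grow with $k$.

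These hypotheses give $0.133\,U_j\le u_j\le1.01\,U_j$, hence $b_j\asymp\delta^2$. They also give $\theta_j\asymp\delta$. For $j\ge1$ we have $p_j^\perp=q_{j-1}+O(\delta^2)$ and $\varrho_j\asymp1$, so $\chi_j\asymp\delta$. For $j=0$ we have $(q_{-1}^\top p_0^\perp)^2=1/10+o(1)$ and $\varrho_0\asymp\delta$, so $\chi_0\asymp\delta^{3/2}$.

*The matrices.* By (b), each earlier $\hat s_{2j}$ is almost orthogonal to $a_{j-P},\dots,a_{j-1}$. Each earlier $\hat s_{2j+1}$ is almost orthogonal to these vectors and to $n_j=(a_j-\cos\theta_j\,a_{j-P})/\sin\theta_j$. Since $2P+1\le r+1$, we obtain

$$\|\hat s_{2j}-p_j\|=O(\delta^{20r^2-10r-1}),\qquad\|\hat s_{2j+1}-q_j\|=O(\delta^{20r^2-10r-1}).$$

This gives the assertions of (a) on the inner products, together with $a_j^\top\hat s_{2j}\ge\delta^3$. Hence $\|V_i\|=O(\delta^{-3})$ and $\varrho_{k,i}=O(1)$ for all $i$, and $\varrho_{k,i}=O(\varepsilon\delta^{-3})$ for even $i$. Each $V_i^\top$ differs from its model by $O(\delta^{20r^2-10r-7})$. Every term of $H_k$ contains at most $2r$ such factors, and $20r^2-16r-4\ge44$. Therefore

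$$H_k=\tilde H_k+O(\delta^{40}).$$

*The steps.* Let $k=2j+1$. Lemma 3.3 and (3.10) give $\tilde H_k=q_jq_j^\top/b_j$. Apply Lemma 3.2(ii) with $v=q_j$, $b=b_j$, $u=u_j+O(\delta^2)$ and $A=A_j$. Up to $O(\delta^2)$, we have $S=U_j+u_j$ and $2u+b/u=u_j+B_j$. The ratio of the second number to the first lies in $[1.04,\,9.83]$, so (3.3) holds.

Let $k=2j+2$. Apply Lemma 3.2(ii) with $v=v_{j+1}$, $b=\sin^2\theta_j$, $u=U_{j+1}=U_j'+O(\delta^2)$ and $A=A_j'\gamma_{k-1}/\gamma_k$. Up to $O(\delta^2)$, we have $S=\zeta_{j+1}u$ and $2u+b/u=(4\zeta_{j+1}+1)u$. The ratio lies in $[5.1,\,7.7]$, so (3.3) holds again.

In both cases we obtain (3.12) for step $k$, and $\gamma_{k+1}/\gamma_k=1+O(\delta^2)$.

*Proof of (b).* Suppose first that $i<0$ and $k\le2i+2P$. All the iterates, gradients and pairs met so far are then orthogonal to $a_i$, and so is $s_k$.

In the other cases we follow the vector $Ha_i$ through the updates (3.7). For an update $H\mapsto H^+$ with step $s$,

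$$\|H^+a_i\|\le O(\delta^{-3})\|Ha_i\|+O(\delta^{-6r})|\hat s^\top a_i|.$$

If $i\ge0$ and the pair $2i$ is in memory, then $V_{2i}y_{2i}=0$ and (3.6) give $V_{2i}a_i=O(\varepsilon\delta^{-3})$. Just after this update we thus have $\|Ha_i\|=O(\varepsilon\delta^{-6r})$. Otherwise $k=2i+2P+1$ is odd, and the initial matrix is $O(\varepsilon)$. In either case the remaining steps satisfy (b), so

$$\|H_ka_i\|=O(\delta^{-9r})\,\varepsilon\delta^{-10r(k-1-2i)}.$$

Since $\|w+G/\gamma^+\|\le1\le\|\bar d\|$, (3.2) gives $|a_i^\top\hat s_k|\le\|H_ka_i\|$. This proves (b) for small $\delta$.

*Accumulation of the errors.* By (3.5) and (3.12),

$$v_{j+1}=-p_j^\perp+O(\delta),\qquad p_{j+1}^\perp=v_j+O(\delta),\qquad w_{2j+2}=(I-2v_jv_j^\top)w_{2j}+O(\delta^2).$$

The first two relations give $(v_j,p_j^\perp)=(\bar v_j,\bar v_{j-1})+O(J\delta)$. Reflections are isometries, so the errors in the third relation only add up, and (c) follows. Also $\gamma_{k+1}/\gamma_1=1+O(J\delta^2)$. Since $J^2\delta\to0$, the bounds (3.11) persist. □

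### 3.3 Convex interpolation

It remains to show that the $G_k$ are the gradients of a convex function. Let $\hat w_i$ be the midpoint of $[w_{2i},w_{2i+1}]$, and define the affine functions

$$Z_i(w)=a_i^\top(\hat w_i-w),\qquad L_0(w)=G_0^\top w,\qquad L_{i+1}=L_i-\varepsilon Z_i\quad(0\le i<J).$$

Then $\nabla L_j=G_{2j}$.

**Lemma 3.5** *Let $0\le j\le J$ and $w\in\{w_{2j-1},w_{2j}\}$. Then $L_j(w)\ge L_{j'}(w)+\varepsilon\delta^5$ for all $j'\ne j$ with $0\le j'\le J$.*

Proof. All the functions are evaluated at $w$. Put $\kappa_i=a_i^\top s_{2i}/2$, so that $\kappa_i\ge2\delta^5$ and $\kappa_i=O(\delta^3)$. By Lemma 3.4(b),

$$Z_i=-\kappa_i+O(\delta^{60})\qquad\text{for }\max(0,j-P-1)\le i<j. \tag{3.13}$$

Define $Z_i$ for $i<0$ by taking $\hat w_i=w_*$. Then $Z_i=O(\delta^3)$ for $j-P\le i<j$. The same lemma gives $a_{i-P}^\top(\hat w_i-\hat w_{i-P})=O(\delta^3)$. With $W_i=n_i^\top(\hat w_i-w)$, (3.5) therefore yields

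$$Z_i=\cos\theta_i\,Z_{i-P}+\sin\theta_i\,W_i+O(\delta^3)\qquad(0\le i<J). \tag{3.14}$$

By Lemma 3.4(c), $W_i=\delta_{i-1}-\bar v_{i-1}^\top w+O(J^2\delta^2)$, and $w$ lies within $O(J^2\delta^2)$ of the rectangle. Hence $W_i\ge-O(J^2\delta^2)$ for all $i$. From the position of $w$ on the rectangle we also get

$$W_{j+1}\ge2\delta-o(\delta)\quad(\text{if }j+1<J),\qquad W_{j-2}\ge\zeta_{j-1}\delta-o(\delta)\ge\delta/4\quad(\text{if }j\ge2). \tag{3.15}$$

We now run (3.14) forwards and backwards from the indices $j-P,\dots,j-1$. Since $\prod_i\cos\theta_i=1-o(1)$, we obtain

$$Z_i\ge-O(J^3\delta^3)\quad(i\ge j-P),\qquad-Z_i\ge-O(J^3\delta^3)\quad(i<j).$$

The sum of $J$ such errors is $O(\delta^{11/5})=o(\delta^2)$. By (3.14) and (3.15), $Z_{j+1}$ and $-Z_{j-P-2}$ exceed a fixed positive multiple of $\delta^2$, whenever their indices lie in $[0,J-1]$.

For $j'>j$ we have $L_j-L_{j'}=\varepsilon\sum_{i=j}^{j'-1}Z_i$. If $j'\ge j+2$, the term $Z_{j+1}$ dominates the negative terms. If $j'=j+1$, the sum is $\kappa_j$ or $\kappa_j+a_j^\top s_{2j-1}$. The last term is positive for $j\ge1$ and is $O(\varepsilon^2)$ for $j=0$.

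For $j'<j$ we have $L_j-L_{j'}=-\varepsilon\sum_{i=j'}^{j-1}Z_i$. If $j'\ge j-P-1$, we use (3.13). Otherwise the term $-Z_{j-P-2}$ dominates the negative terms. □

**Proof of Proposition 3.1.** The vector $G'=G_0-G_{-1}$ has norm $O(\varepsilon^4)$. By (3.4), $G'^\top s_{-1}>0$ and $\|G'\|^2/G'^\top s_{-1}=O(\varepsilon^2/\delta)$. Take a smooth convex function $\varphi$ that vanishes on $[0,\infty)$, has slope $-1$ on $(-\infty,-G'^\top s_{-1}]$, and satisfies $\varphi''\le2/G'^\top s_{-1}$. Put $R(w)=\varphi(G'^\top(w-w_0))$.

The convex function $L_0+R$ has gradient $G_{-1}$ at $w_{-1}$ and gradient $G_0$ at $w_0$. Its Hessian is $O(\varepsilon^2/\delta)$, and $R=O(\varepsilon^4)$ on the unit ball.

We join the pieces with a regularized maximum, as in [12, Chapter I]. Let $\xi_{-1},\dots,\xi_J$ be independent random variables with a fixed smooth even density supported in $[-1,1]$, and put

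$$\mathcal M(u)=\mathbb E\,\max_i\,(u_i+\varepsilon\delta^6\xi_i).$$

This function is smooth, convex and nondecreasing in each variable. Its first derivatives sum to one and its second derivatives are $O(1/(\varepsilon\delta^6))$. It equals $u_i$ wherever $u_i$ exceeds the other variables by $2\varepsilon\delta^6$. Define

$$F=\mathcal M(L_{-1},\,L_0+R,\,L_1,\dots,L_J),\qquad L_{-1}(t,w)=\varepsilon(10\bar t-1)-\varepsilon^2w_*^\top w .$$

Then $F$ is smooth and convex, with $\nabla F=O(J\varepsilon)$ and $\nabla^2F=O(J^4\varepsilon\delta^{-6})$. This gives (a).

For $\|w\|<100\delta$, all the pieces except $L_{-1}$ are $O(J\varepsilon\delta)=o(\varepsilon)$. So $F=L_{-1}$ there if $\bar t>1/5$, while $L_{-1}$ is inactive near $t=0$. By Lemma 3.5, $F$ coincides with the piece of index $j$ near $(0,w_{2j-1})$ and $(0,w_{2j})$. Hence $\nabla F(0,w_k)=(0,G_k)$ for all $k$, and (b) holds. The algorithm therefore generates the iterates constructed above, and (c) follows from Lemma 3.4(a). □

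## 4 Lower bounds

We now choose $h$, $\rho$ and $l$ so that the algorithm reaches a collapsed state. The computations use only parts (a) and (b) of Proposition 3.1. The state is thus known before $F$ is chosen.

Say that a problem (3.1) is *regular* if $f$ is convex and $C^\infty$, the Hessians of $f$ and $g$ have norm at most $2$, and $f-g$ is strongly convex with modulus $1/2$. Such a problem satisfies the assumptions of [1, Theorem 4.3]. As long as $\gamma\le2$, its Lagrangian is convex with a $4$-Lipschitz gradient, so that $y^\top s\ge\|y\|^2/4$. We denote its optimal value by $f^*$.

### 4.1 Fixed dimension case

**Theorem 4.1** *Let $r\ge2$ and let $N$ be large enough, depending on $r$. There is a regular problem with $\lfloor r/2\rfloor+3$ variables and two constraints, and a point $x_0$ with $c(x_0)\ge e/2$ and $f(x_0)-f^*\le N$, with the following property. From the standard initialization at $x_0$, the algorithm of Section 2 generates, with $\mu=1$, at least $\exp(N/(1500r^2))$ consecutive inner iterates that fail the centrality test and satisfy $f-f^*\ge1/3$.*

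Proof. Take $m=2$, $\mu=l=1$, $t_0=\sqrt N$ and $x_0=(t_0,w_*)$. With $\vartheta=\rho N$ we have $g_0:=g(x_0)=1-\vartheta/2-5\delta^2$. Choose $\vartheta=2/3+o(1)$ so that $\varepsilon^2g_0=1-\vartheta/g_0$. Define $\nu_1$ and $h$ by

$$(1+t_0)\nu_1=1+\frac{t_0}{1+t_0},\qquad(h-1)t_0+1+10\varepsilon=\nu_1-\varepsilon^2\rho t_0 .$$

Then $h=1+o(1)$ and $1/N\le\nu_1\le1$. These equations say that, for $M=I$, the solution of (2.1) is $d^x=(-t_0,0)$ and $\lambda+d^\lambda=(\varepsilon^2,\nu_1)$.

The unit step changes $\psi_1$ by $-N/2+\log(1/\varepsilon^2)+o(N)\le-N/4+o(N)$, while $D=N+O(1)$. It is therefore accepted. The test (2.5) fails at $x_0$, where $\|\nabla_x\ell\|\sim\sqrt N$. The first pair lies in the $t$-block and has $\sigma=1+o(1)$. The new state is thus collapsed, and Proposition 3.1 applies.

The resulting problem is regular. Finally, $f^*=-1/2+o(1)$, $f(x_0)=N/2+o(N)$, and $f=o(1)$ at the stalled iterates. □

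### 4.2 Path following case

In Theorem 4.1, a distant starting point supplies the decrease of $\psi_\mu$ that pays for the collapse. With many bounds, an ordinary reduction of $\mu$ supplies it.

**Theorem 4.2** *Let $r\ge2$ and let $N$ be large enough, depending on $r$. There is a regular problem with $N+\lfloor r/2\rfloor+2$ variables, $N$ bounds and one quadratic constraint, and a starting point, on which the algorithm of Section 2 with the standard initialization behaves as follows.*

(i) *For $\mu=1$ it stops after one inner iteration. Both residuals in (2.5) are $O(\delta)$ before and after this iteration.*

(ii) *For $\mu=1/10$ it generates at least $\exp(N/(1500r^2))$ consecutive inner iterates that fail the centrality test and satisfy $f-f^*\ge N/200$.*

Proof. In (3.1), take $m=N+1$, $\mu=1/10$, $l=1-\tau$ and $\rho=\vartheta/(N\tau^2)$. The first three points will be

$$x''=(\tau e,w''),\qquad x'=(\tau e,w_*),\qquad(0,w_*),\qquad\text{with}\quad w''=\frac{1-\varepsilon^2}{1-\gamma'}\,w_* .$$

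Put $g''=g(x'')=1-\vartheta/2-\|w''\|^2/2$ and $g'=g(x')=1-\vartheta/2-5\delta^2$. We determine the numbers $\gamma'$, $\vartheta$ and $\tau$ by

$$g''\gamma'=1+\frac{(w'')^\top(w_*-w'')}{g''},\qquad g'\varepsilon^2=\frac1{10}-\gamma'\vartheta,\qquad(1+\gamma')\tau=\frac9{10}-\frac{(\gamma'-\varepsilon^2)\vartheta}{N\tau}. \tag{4.1}$$

When $\delta=\varepsilon=1/N=0$, this system reduces to $\gamma'(1-\vartheta/2)=1$, $\gamma'\vartheta=1/10$ and $(1+\gamma')\tau=9/10$. Its solution $(21/20,\,2/21,\,18/41)$ has a nonsingular Jacobian. By the implicit function theorem, (4.1) has a solution that tends to this one as $N\to\infty$.

Choose $h$ so that $\nabla_tf=(1-\gamma'\rho\tau)e$ at $x''$ and $x'$, that is,

$$\frac1{10\,l}+h\tau+\frac{10\varepsilon}N=1-\gamma'\rho\tau .$$

Then $h\to1.87\ldots$, so the problem will be regular.

*First iteration.* At $x''$ the barrier parameter is $1$, and $M=I$, $\gamma=1/g''$, $\nu=e$. By the first equation of (4.1), the solution of (2.1) is $d^x=x'-x''$ and $\lambda+d^\lambda=(\gamma',e)$. We have $w''=-(20+o(1))w_*$ and $\gamma'g'=1+O(\delta^2)$. The unit step thus decreases $\psi_1$ by at least $199\|w_*\|^2$, while $D=(441+o(1))\|w_*\|^2$. It is accepted.

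Substitution in (2.5) gives residuals $O(\delta)$ at both points, which proves (i). The pair satisfies $y=\gamma's$, so the next matrix is $M=\gamma'I$.

*Second iteration.* The barrier parameter is now $1/10$. By the last two equations of (4.1), the solution of (2.1) is $d^x=(-\tau e,0)$ and $\lambda+d^\lambda=(\varepsilon^2,(\tau+\frac1{10})e)$. Each bounded variable contributes to the merit function the term

$$\frac t{10\,l}+\frac h2t^2+\nu(t+l)-\frac15\log(t+l)-\frac1{10}\log\nu .$$

This term tends to $1.258\ldots$ before the unit step and to $0.479\ldots$ after it. The other terms increase by at most $N/40+O(1)$, and $D\le2N$. The unit step is therefore accepted.

The new pair lies in the $t$-block and satisfies $y=(h+o(1))s$. The state is collapsed, and Proposition 3.1 applies. The stalled iterates have $f=o(1)$, whereas the feasible point $(-e/10,0)$ has $f\le-0.008N$. □

The solution $\hat z$ of the barrier problem has $\hat\gamma=\mu/g(\hat x)\ge\mu$. In both theorems, the stalled iterates are therefore at distance at least $\mu/2$ from $\hat z$. Any r-linear estimate $\|z_k-\hat z\|\le Kq^k$ with $0<q<1$ must then satisfy

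$$\frac{\log(2K/\mu)}{\log(1/q)}\ge\exp\Big(\frac N{1500r^2}\Big).$$

## 5 Upper bounds

We consider the inner iterations for a fixed $\mu$, started at $z_0$, and put $\Delta=(\psi_\mu(z_0)-\min\psi_\mu)/\mu$. We make the following assumption.

**Assumption A** *The function $f$ is convex, $c_{(1)}$ is strongly concave, and the other constraints are affine. No pair with $s\ne0$ is skipped. A number $\Theta\ge2$ bounds:*

- *$n$, $m$, $\mu$, $1/\mu$, $\Delta$ and the numbers $1/c_{(i)}(x_0)$;*
- *the Lipschitz constants of $\nabla f$ and $\nabla c_{(1)}$, and the inverse of the modulus of concavity of $c_{(1)}$;*
- *the diameter of the feasible set, and the values of $\|\nabla f\|$, $\|\nabla c_{(i)}\|$ and $c_{(i)}$ on this set.*

The barrier problems of Section 4 satisfy these conditions with $\Theta=O(N)$. Below, $C$ denotes absolute constants, and the constants in $O(\cdot)$ are absolute too.

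**Theorem 5.1** *Suppose that Assumption A holds.*

(i) *If $r=1$, the test (2.5) is met within $\Theta^C$ iterations.*

(ii) *For every $r\ge1$, it is met within $(\Theta\exp\Delta)^{Cr}$ iterations.*

(iii) *If $M_k$ is instead given by the full BFGS update, with $\Theta^{-1}I\preceq M_0\preceq\Theta I$, the centrality test is met at some iteration $k$ with $1\le k\le\Theta^C$.*

The proof scales the step by the smallest complementarity product, as in [13]. Part (iii) adapts the classical determinant argument; see [14].

Proof. Write $\gamma=\lambda_{(1)}$, $\xi_i=\lambda_{(i)}c_{(i)}/\mu$, $\xi=\min(1,\xi_1,\dots,\xi_m)$ and $\Omega(s)=s-1-\log s$. Let $\hat z$ minimize $\psi_\mu$. Since $\hat x$ minimizes $\ell(\cdot,\hat\lambda)$, every iterate satisfies

$$\sum_i\Omega\big(c_{(i)}(x)/c_{(i)}(\hat x)\big)+\sum_i\Omega(\xi_i)\le\Delta .$$

All the arguments of $\Omega$ therefore lie in $[\exp(-\Delta-1),\,2\Delta+2]$. It follows that $1/X\le\gamma_k\le X$ for some $X=(\Theta\exp\Delta)^C$.

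*Decrease in one iteration.* Suppose that, for some $0<\beta_1\le1\le\beta_2$,

$$\beta_1\gamma\|d^x\|^2\le(d^x)^\top Md^x,\qquad\|Md^x\|^2\le\beta_2(1+\gamma)(d^x)^\top Md^x. \tag{5.1}$$

Put $\pi_i=\nabla c_{(i)}^\top d^x/c_{(i)}$ and $\pi_i'=d^\lambda_{(i)}/\lambda_{(i)}$. By (2.1), $\pi_i+\pi_i'=1/\xi_i-1$, so (2.2) gives $\mu\sum_i\xi_i(\pi_i^2+\pi_i'^2)\le3D$. With the first inequality in (5.1), we obtain

$$E:=\sum_i(\pi_i^2+\pi_i'^2)+\frac{\Theta\|d^x\|^2}{c_{(1)}}\le\frac{(3+\Theta)D}{\beta_1\mu\xi}.$$

Along the step, $\lambda_{(i)}$ is multiplied by $1+\alpha\pi_i'$ and $c_{(i)}$ by $1+\alpha\pi_i$. For $i=1$, a term between $0$ and $\alpha^2E/2$ must be subtracted from the latter factor. If $\alpha^2E\le1/16$, the trial point is thus interior, and Taylor's formula gives

$$\psi_\mu(z+\alpha d)-\psi_\mu(z)\le-\alpha D+O\big(\alpha^2(\Theta E+D)\big).$$

The accepted step length is therefore at least $\Theta^{-C}\min(\beta_1\xi,(\beta_1\xi/D)^{1/2})$. By (2.3), $\psi_\mu$ decreases by at least

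$$\Theta^{-C}\beta_1\min(1,\xi D). \tag{5.2}$$

*Lower bounds on $\xi D$.* Suppose that the centrality test fails. If $\xi<1/2$, the last sum in (2.2) gives $\xi D\ge\mu/4$. Otherwise it gives $\xi D\ge0.99\mu/(4\Delta+4)$. In both cases $\xi D\ge\Theta^{-C}$.

Suppose next that the centrality test holds, so that $10^{-3}\le\xi_i\le2$. Assume that $\beta_2D\le\Theta^{-C_0}$, with $C_0$ a large absolute constant. Then $|\pi_i'|\le(3000D/\mu)^{1/2}\le1/2$ and $\|Md^x\|^2\le\beta_2D(1+\gamma)$. Multiply the inequality $c_{(i)}(x_0)\le c_{(i)}(x)+\nabla c_{(i)}(x)^\top(x_0-x)$ by $\lambda_{(i)}(1+\pi_i')$, sum over $i$, and use (2.1). This gives

$$\frac1{2\Theta}\sum_i\lambda_{(i)}\le3m\mu+\Theta\big(\Theta+\sqrt{1+\gamma}\big),$$

so $\sum_i\lambda_{(i)}\le\Theta^C$. Hence $\nabla_x\ell=\sum_i\lambda_{(i)}\pi_i'\nabla c_{(i)}-Md^x$ has norm at most $\Theta^C(\beta_2D)^{1/2}$, with $C$ independent of $C_0$. For $C_0$ large, (2.5) holds.

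Thus, whenever (2.5) fails, the decrease (5.2) is at least $\Theta^{-C}\beta_1/\beta_2$. The total decrease is at most $\mu\Delta$.

*Parts (i) and (ii).* If $d^x=0$, then $x=\hat x$ from that iteration on, and (5.1) is trivial. We may therefore suppose that $k\ge r$ and that the last $r$ steps are nonzero. The function $\ell(\cdot,\lambda_k)$ has modulus of convexity at least $\gamma_k/\Theta$, and its gradient has Lipschitz constant at most $\Theta(1+\gamma_k)$.

Let $r=1$. On a plane containing $s$ and $y$, the matrix $M_k$ has trace $2\sigma_k$ and determinant $\sigma_k\,y^\top s/\|s\|^2$. It equals $\sigma_kI$ on the orthogonal complement, and also when $n=1$. Its eigenvalues thus lie in $[\gamma_k/(2\Theta),\,2\Theta(1+\gamma_k)]$. So (5.1) holds with $1/\beta_1=\beta_2=2\Theta$, which proves (i).

For general $r$, we have $\|M_k\|\le(r+1)\Theta(1+X)$, and (2.4) gives $\|M_k^{-1}\|\le X^{Cr}$. This proves (ii).

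*Part (iii).* Suppose that the centrality test fails at the iterations $1,\dots,K$. Put

$$b_k=\frac{(d_k^x)^\top M_kd_k^x}{\gamma_k\|d_k^x\|^2}\quad\text{if }d_k^x\ne0,\qquad b_k=\frac{\gamma_{k+1}}{\Theta\gamma_k}\quad\text{otherwise}.$$

A BFGS update multiplies the determinant by $y^\top s/s^\top Ms$. Hence $\det M_{k+1}\ge\det M_k\cdot\gamma_{k+1}/(\Theta b_k\gamma_k)$. Moreover $\|M_k\|\le(k+1)\Theta(1+X)$. With $Y=\Theta+\log K$, we obtain

$$\sum_{k=0}^K\log(\Theta b_k)\ge-CnY,\qquad\log(\Theta b_k)\le CY .$$

By (5.2), at most $\Theta^C$ of these indices have $b_k\ge1/(3\Theta)$. Each of the others contributes less than $-1$ to the sum. Therefore $K\le\Theta^C(\Theta+\log K)$, and (iii) follows. □

We can conclude that, under Assumption A and for fixed $r\ge2$, the worst case number of inner iterations is singly exponential in $\Theta$, whereas it is polynomial for $r=1$. The examples are worst case constructions, and we have not tried to optimize the constant in the exponent. They use the fact that the assumption of [1] lets the strong convexity come from a constraint whose multiplier can collapse. Our proof does not cover objectives that are uniformly strongly convex, line searches that halve the step or interpolate, or methods that reset the multipliers near $\mu/c_{(i)}$, as in [15].
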